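# Sharp Thresholds for the Existence and Uniqueness of the Generalized Functional ANOVA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the generalized functional ANOVA of a function of $d$ dependent variables exists and is unique. Hooker (2007) stated that it is enough to be able to move within the support of the weight in every coordinate direction. Both existence and uniqueness can fail under that condition. Later sufficient conditions either force the support to be a product set or limit the strength of the dependence.

This paper determines how much movement is needed. Suppose that the conditional law of each variable given the others is bounded below outside an exceptional set of measure $\varepsilon$, which may vary arbitrarily with the other variables. The effects up to order $r$ exist if $\varepsilon<1/r$, are unique if $\varepsilon<1/(r+1)$, and have stability constants independent of $d$ if $\varepsilon<1/(2r)$. All three thresholds are sharp. As a consequence, the decomposition exists and is unique for every real analytic density on a closed cube, whatever its zeros.

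Keywords: hierarchical orthogonality, Hoeffding decomposition, grid closure, identifiability

## 1 Introduction

This paper asks when a function of dependent variables can be split into main effects and interactions. Let $w$ be the distribution of the inputs $x_1,\ldots,x_d$ and let $F\in L^2(w)$. The generalized functional ANOVA of Stone (1994) and Hooker (2007) writes

$$F(x)=\sum_{u\subseteq\{1,\ldots,d\}}f_u(x_u),$$

where each effect is orthogonal under $w$ to all functions of a proper subset of its variables. Its attraction is that the values of $F$ in empty regions of the input space have no influence on the effects. It is therefore for weights with empty regions that we most need the effects to be well defined.

Hooker (2007) calls $w$ *grid closed* if, from each point of its support, another can be reached while any given proper subset of the coordinates is held fixed. His Theorem 5.1 states that the effects then exist and are unique for every $F$.

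### 1.1 Inadequacies of grid closure

Put $g(x)=1\{x<1/2\}-1/2$ and let $w$ be uniform on $[0,1/2]^2\cup[1/2,1]^2$. This weight is grid closed. However, $g(x_1)-g(x_2)$ vanishes almost surely, so main effects are not unique.

Existence can fail even when the support is a whole cube. Let the density on $[0,1]^3$ be $4/3$ where $g(x_1)=g(x_2)$ and $4x_3/3$ elsewhere. The function

$$F(x)=\frac{g(x_1)}{\sqrt{x_3}}-\frac{g(x_2)}{\sqrt{x_3}}$$

is square integrable, but its two terms are not. Section 7 shows that $F$ has no decomposition. A correct theorem must therefore specify how much of each coordinate line can be reached, and must also bound the weight found there.

### 1.2 Desiderata for a replacement

We ask three things of a condition that is to replace grid closure.

**Empty regions.** It should allow zeros and holes in the weight, without requiring them to have a regular shape.

**Strong dependence.** It should allow correlations arbitrarily close to one, and be checkable one coordinate line at a time.

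**Low order effects.** When only effects of low order are wanted, it should not become more restrictive as variables are added.

### 1.3 A quantitative form of grid closure

Fix a reference probability measure on each axis. We assume that, on every coordinate line, the conditional density is at least some $c>0$ outside a set of reference measure $\varepsilon$. The constant $c$ may be arbitrarily small. For the model containing all effects of order at most $r<d$, we prove the following.

| Condition | Conclusion |
|---|---|
| $\varepsilon<1/r$ | The effects exist and are unique up to a finite dimensional space. |
| $\varepsilon<1/(r+1)$ | They are unique, with stability constants at most exponential in $d$. |
| $\varepsilon<1/(2r)$ | The stability constants do not depend on $d$. |

Each conclusion can fail when $\varepsilon$ equals the stated bound. The full decomposition corresponds to $r=d-1$, so the conclusion of Hooker's theorem holds for $\varepsilon<1/d$ and can fail at $\varepsilon=1/d$. No upper bound on $w$ is needed, and $w$ need not have a density.

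Stone (1994) and Huang (1998) treat densities bounded above and below on a rectangle. Chastaing, Gamboa and Prieur (2012) weaken this to $w\ge Mw_uw_{-u}$ for every $u$, where $w_u$ and $w_{-u}$ are complementary marginal densities. Both conditions force a product support, and both are special cases of $\varepsilon=0$.

Il Idrissi et al. (2025) exclude functional dependence and require positive definiteness of a matrix indexed by the sets of variables. Its diagonal entries are one and its other entries are minus the cosines of the Friedrichs angles between marginal $L^2$ spaces. A Hilbert space theorem of Grinbaum-Reizis and Oppenheim (2019) uses the corresponding $d\times d$ matrix for the sets of size $d-1$. These conditions limit the strength of the dependence. They neither imply ours nor follow from it, as Section 8 explains. More recently, Ferrere et al. (2026a, 2026b) give explicit bases under Stone's condition and for categorical inputs. Kuskova, Zaytsev and Coppedge (2026) prove that the interaction spaces are closed in a three-variable Gaussian model. We know of no earlier threshold for the permissible size of empty regions.

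Our proof borrows from combinatorial topology. Lemma 4.1 is a multipartite version of the Laplacian arguments of Aharoni, Berger and Meshulam (2005) and Lew (2020). Averaging over random fillings of cycles is due to Gromov (2010); see also Lubotzky, Meshulam and Mozes (2016). The main new step is Lemma 5.2, which passes from finite grids to arbitrary weights without loss in the thresholds.

### 1.4 Structure of the paper

Section 2 sets up the projection problem and Section 3 states our condition. Sections 4 and 5 treat finite and random grids. The main theorem is proved in Section 6 and shown to be sharp in Section 7. Section 8 applies it to analytic weights and to grid estimates.

## 2 Effects as projections

Let $D=\{1,\ldots,d\}$ with $d\ge2$, and write $-u=D\setminus u$. Let $w$ be a Borel probability measure on $\mathbb R^d$, let $X\sim w$, and let $w_u$ be the law of $X_u$. We regard $H_u=L^2(w_u)$ as a subspace of $L^2(w)$ and put

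$$S_u=\sum_{i\in u}H_{u\setminus i},\qquad V_u=H_u\cap S_u^\perp,\qquad N_u=\sum_{i\in u}H_{-i}.$$

A function $f\in H_u$ lies in $V_u$ exactly when $E(f\mid X_{u\setminus i})=0$ for all $i\in u$. These are the constraints (5) of Hooker (2007). Since $H_u=V_u\oplus\overline{S_u}$, induction shows that $\sum_{v\subseteq u}V_v$ is dense in $H_u$.

The *problem of order $r$* is

$$\text{minimize }\Big\|F-\sum_{|u|\le r}f_u\Big\|\quad\text{over } f_u\in V_u. \tag{1}$$

Hooker's problem is the case $r=d$. By density its infimum is zero, so its minimizers are the decompositions of $F$. Since $V_D$ is orthogonal to every other $V_u$, the effect $f_D$ must be the projection of $F$ on $V_D$, and the other effects must solve the problem of order $d-1$. It is therefore enough to study $1\le r\le d-1$.

The *stability constant* $\Lambda_u\in[0,\infty]$ is the least number such that

$$\|f\|\le\Lambda_u\|f-g\|\qquad(f\in V_u,\ g\in N_u),$$

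with $\Lambda_u=\infty$ if there is none. The space $N_u$ contains $H_v$ whenever $v\not\supseteq u$. Thus $\Lambda_u$ measures how well the effect of $u$ is separated from all terms that do not contain it, however high their order. In particular, a solution of (1) satisfies $\|f_u\|\le\Lambda_u\|F\|$ when $|u|=r$ and $\Lambda_u<\infty$. Note that $\Lambda_\emptyset=1$.

## 3 Grid closure with defects

**Definition 3.1.** *Let $0<c\le1$ and $0\le\varepsilon_i\le1$. The weight $w$ has* defects $\varepsilon_1,\ldots,\varepsilon_d$ at level $c$ *if for each $i$ there are a probability measure $\nu_i$ on $\mathbb R$ and a Borel set $G_i\subseteq\mathbb R^d$ such that*

$$w\ \ge\ c\,1_{G_i}\,(\nu_i\otimes w_{-i}),\qquad \nu_i\{y:(y,x_{-i})\notin G_i\}\le\varepsilon_i\quad\text{for all }x_{-i}. \tag{2}$$

When densities exist, this says that $w(y\mid x_{-i})\ge c\,\nu_i(y)$ except on a set of $\nu_i$-measure at most $\varepsilon_i$. Lines that carry no weight are unrestricted, and $\varepsilon_i=1$ imposes nothing in direction $i$. The condition is of the type introduced by Doeblin for Markov chains. We write $\varepsilon(u)=\sum_{i\in u}\varepsilon_i$.

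Three cases illustrate the definition.

* The condition of Chastaing, Gamboa and Prieur gives (2) with $\nu_i=w_i$, $c=M$ and $\varepsilon_i=0$.
* The cubes with corners removed in Section 9 of Hooker (2007) satisfy (2) with $\nu_i$ uniform on $[0,1/2]$, $c=1/2$ and $\varepsilon_i=0$.
* Let $w$ be bounded above and below on a Borel set $\Omega\subseteq[0,1]^d$ and zero elsewhere. If every coordinate line meets $\Omega$ in length zero or at least $1-\varepsilon$, then (2) holds with uniform $\nu_i$ and $\varepsilon_i=\varepsilon$.

Condition (2) is assumed throughout Sections 5 and 6.

## 4 Finite grids

Let $J\subseteq D$, and for $i\in J$ let $A_i$ be disjoint, nonempty finite sets. The elements of $A_i$ are *labels of color $i$*. A *face* is a set $\sigma$ of labels with distinct colors, and $\operatorname{col}\sigma$ is its set of colors. A face is *full* if $\operatorname{col}\sigma=J$, so full faces are the points of a grid. A *complex* is a nonempty family of faces that is closed under taking subsets.

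A *$k$-chain* is a real linear combination of faces with $k$ labels. If $\sigma=\{\alpha_1,\ldots,\alpha_k\}$ is listed in order of color, its boundary is

$$\partial\sigma=\sum_{l=1}^k(-1)^{l-1}(\sigma\setminus\alpha_l),$$

with $\partial\emptyset=0$. Then $\partial\partial=0$. A *cycle* is a chain $\zeta$ with $\partial\zeta=0$.

If all faces of $\zeta$ have color set $u$, then $\zeta$ is a cycle exactly when its coefficients sum to zero along every grid line. These cycles are therefore the contrasts that annihilate all functions omitting a variable of $u$.

**Definition 4.1.** *A complex $K$ is* $\delta$-thick*, where $\delta=(\delta_i)_{i\in J}$, if whenever $\sigma\in K$ and $i\in J\setminus\operatorname{col}\sigma$, we have $\sigma\cup\alpha\in K$ for at least $(1-\delta_i)|A_i|$ labels $\alpha\in A_i$.*

**Lemma 4.1.** *Let $K$ be $\delta$-thick with $\sum_i\delta_i<1$. For $k<|J|$, every $k$-cycle on $K$ is the boundary of a chain on $K$.*

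*Proof.* Make the faces orthogonal, with $\|\sigma\|^2=\prod_{i\in\operatorname{col}\sigma}|A_i|$. Write $\partial=\sum_i\partial_i$, where $\partial_i$ is the term that deletes color $i$. Its adjoint vanishes on faces containing color $i$, and otherwise

$$\partial_i^*\sigma=\pm\frac1{|A_i|}\sum_{\alpha\in A_i}(\sigma\cup\alpha),\qquad\|\partial_i^*\sigma\|=\|\sigma\|.$$

The signs give $\partial_i\partial_j^*+\partial_j^*\partial_i=0$ for $i\ne j$. Hence

$$\|\partial^*\zeta\|^2+\|\partial\zeta\|^2=\sum_i\big(\|\partial_i^*\zeta\|^2+\|\partial_i\zeta\|^2\big).$$

Let $\zeta$ be a $k$-cycle on $K$ that is orthogonal to all boundaries of chains on $K$. We must show that $\zeta=0$. If $\Pi$ is the projection on the faces outside $K$, then $\partial^*\zeta=\Pi\partial^*\zeta$. For fixed $i$ the chains $\partial_i^*\sigma$ have disjoint supports, so thickness gives $\|\Pi\partial_i^*\zeta\|^2\le\delta_i\|\partial_i^*\zeta\|^2$. Therefore

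$$\sum_i\|\partial_i^*\zeta\|^2\le\|\Pi\partial^*\zeta\|^2\le\Big(\sum_i\sqrt{\delta_i}\,\|\partial_i^*\zeta\|\Big)^2\le\Big(\sum_i\delta_i\Big)\sum_i\|\partial_i^*\zeta\|^2 .$$

The left side must vanish, and it equals $(|J|-k)\|\zeta\|^2$. □

The next lemma is a Mayer–Vietoris argument.

**Lemma 4.2.** *Let $K^1,\ldots,K^L$ be $\delta$-thick complexes on the same labels, with $\sum_i\delta_i<1/2$. Every $|J|$-cycle on their union can be written as $\sum_\ell\zeta^\ell$, where $\zeta^\ell$ is a cycle on $K^\ell$.*

*Proof.* Let $L\ge2$. The complex $K'=K^1\cup\cdots\cup K^{L-1}$ is $\delta$-thick, so $K'\cap K^L$ is $2\delta$-thick. Write the cycle as $\zeta'+\zeta''$ with $\zeta'$ on $K'$ and $\zeta''$ on $K^L$. Then $\partial\zeta'=-\partial\zeta''$ is a cycle on $K'\cap K^L$. By Lemma 4.1 it equals $\partial\beta$ for a chain $\beta$ on that intersection. Now $\zeta'-\beta$ and $\zeta''+\beta$ are cycles on $K'$ and $K^L$, and induction on $L$ finishes the proof. □

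## 5 Random grids

We now place a random point inside a thick complex whose faces have laws bounded by a multiple of $w$. Linear identities on the complex will then give inequalities in $L^2(w)$. First, condition (2) passes to marginals.

**Lemma 5.1.** *Let $0<\eta<1$ and $i\notin v$, and put $\mu=w_v\otimes\nu_i$. There is a Borel function $\kappa=\kappa_{v,i}$ with values in $[0,\infty]$ such that, for all finite $a,Q>0$,*

$$1\{\kappa\ge a\}\,\mu\le a^{-1}w_{v\cup i},\qquad 1\{\kappa\le Q\}\,w_{v\cup i}\le Q\mu, \tag{3}$$

*and, for every $x_v$,*

$$\nu_i\{\kappa(x_v,\cdot)\ge c\eta\}\ge1-\varepsilon_i-\eta,\qquad \nu_i\{\kappa(x_v,\cdot)>Q\}\le1/Q. \tag{4}$$

*Proof.* Let $\kappa$ be the density of the absolutely continuous part of $w_{v\cup i}$ with respect to $\mu$, set to $\infty$ on a $\mu$-null set carrying the singular part. This gives (3), and also $\int\kappa(x_v,y)\,\nu_i(dy)\le1$ for $w_v$-almost all $x_v$.

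Let $p(x_v,y)=P\{(y,X_{-i})\in G_i\mid X_v=x_v\}$. Integrating (2) gives $\kappa\ge cp$ almost everywhere for $\mu$. Since $0\le p\le1$ and $\int p\,d\nu_i\ge1-\varepsilon_i$, we have $\nu_i\{p\ge\eta\}\ge1-\varepsilon_i-\eta$. With Markov's inequality, this proves (4) outside a $w_v$-null set of $x_v$. On that set put $\kappa=1$, which does not affect (3). □

Fix disjoint $J,t\subseteq D$. Attach a real random variable $\xi_\alpha$ to each label, and write $\xi_\sigma$ for the resulting point of $\mathbb R^{\operatorname{col}\sigma}$. Let $T$ be a random point of $\mathbb R^t$. The sets of labels will never be random.

**Definition 5.1.** *A random complex $K$ is* $M$-dominated with parameter $T$ *if, for every face $\sigma$ and every Borel $\varphi\ge0$,*

$$E\big(1\{\sigma\in K\}\,\varphi(\xi_\sigma,T)\big)\le M\int\varphi\,dw_{\operatorname{col}\sigma\,\cup\,t}.$$

For $g\in H_{v\cup t}$ and a chain $\zeta$, put $g[\zeta]=\sum_{\operatorname{col}\sigma=v}\zeta_\sigma\,g(\xi_\sigma,T)$. If $\zeta$ is a random chain on $K$ with bounded coefficients, then

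$$E\,g[\zeta]^2\le C\|g\|^2, \tag{5}$$

where $C$ depends only on $M$, the bound and the number of labels.

Each random chain below is obtained from finitely many complexes by a fixed rule, such as taking the least norm solution of a linear system. There are only finitely many complexes on a given set of labels. The chain is therefore measurable, and its coefficients have a bound depending only on the numbers of labels and complexes.

**Lemma 5.2.** *Let $K^1,\ldots,K^L$ be random complexes on a common set of "old" labels, with at most $m$ labels (possibly none) of each color in $J$. Suppose that $K^\ell$ is $M$-dominated with parameter $T^\ell$. Let $0<\eta<1$ and $\delta_i=\varepsilon_i+3\eta$. We can add $n$ "new" labels of each color, giving label sets $A_i$, and construct complexes $\hat K^\ell\supseteq K^\ell$ with the following properties.*

1. *Every face of $\hat K^\ell$ that lacks color $i$ extends within $\hat K^\ell$ by at least $(1-\delta_i)|A_i|$ new labels of color $i$. In particular, $\hat K^\ell$ is $\delta$-thick.*
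2. *$\hat K^\ell$ is $M'$-dominated with parameter $T^\ell$.*
3. *The construction uses only the old points, complexes and parameters, together with independent auxiliary randomness. Given all earlier variables, the vector $Y$ of new points has law at most $2\bar\nu$, where $\bar\nu=\bigotimes_{i\in J}\nu_i^{\otimes n}$.*

*The numbers $n$ and $M'$ depend only on $|J|,m,L,M,c$ and $\eta$.*

*Proof.* For a face $\sigma$ lacking color $i$ and a new label $\alpha$ of color $i$, write

$$\kappa^\ell(\sigma,\alpha)=\kappa_{\operatorname{col}\sigma\cup t,\,i}\big((\xi_\sigma,T^\ell),\xi_\alpha\big).$$

Call $Y$ *admissible* if the following holds for every $\ell$, every face $\sigma$ on the old and new labels, and every color $i$ missing from $\sigma$: all $n$ values $\kappa^\ell(\sigma,\alpha)$ are at most $Q$, and at least $(1-\varepsilon_i-2\eta)n$ of them are at least $c\eta$.

Fix the old data and draw $Y$ from $\bar\nu$. The new points of color $i$ are independent of $\xi_\sigma$. By (4) and Hoeffding's inequality, $Y$ fails to be admissible with probability at most

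$$L|J|(m+n+1)^{|J|}\big(e^{-2\eta^2n}+n/Q\big).$$

Choose $n\ge\max(1,m/\eta)$ and then $Q$ so that this is at most $1/2$. Let $Y$ be the first admissible term in a sequence of independent draws from $\bar\nu$. Its conditional law is at most $2\bar\nu$ restricted to the admissible set, which gives property 3.

Let $\hat K^\ell$ consist of all faces that can be reached from $K^\ell$ by moves of two kinds: deleting a label, and adding to $\sigma$ a new label $\alpha$ with $\kappa^\ell(\sigma,\alpha)\ge c\eta$. Property 1 follows from admissibility and $m\le\eta n$.

For property 2, fix $\ell$. At the cost of a factor 2, we may take $Y$ independent of the old data with law $\bar\nu$, and count only admissible outcomes. Every face of $\hat K^\ell$ is reached along a path $\sigma_0,\ldots,\sigma_p$ with no repeated face. The number and length of such paths are bounded in terms of the number of labels, so it suffices to treat one fixed path.

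Let $\mathcal E_k$ be the event that $\sigma_0\in K^\ell$ and that, among the first $k$ moves,

* every addition of $\alpha$ to a face $\sigma$ has $\kappa^\ell(\sigma,\alpha)\ge c\eta$;
* every deletion of a new label $\alpha$, leaving a face $\sigma$, has $\kappa^\ell(\sigma,\alpha)\le Q$.

If $Y$ is admissible and the path is valid, then $\mathcal E_p$ occurs.

Let $W_k$ consist of $T^\ell$, the points of the old labels in $\sigma_k$, and the whole of $Y$. Let $\lambda_k$ be the law for these coordinates under which $(\xi_{\sigma_k},T^\ell)$ follows the corresponding marginal of $w$, and the new points outside $\sigma_k$ are independent of it and of each other, with laws $\nu_i$. With $B=\max\{Q,1/(c\eta)\}$, we claim that

$$P(\mathcal E_k,\ W_k\in\cdot\,)\le MB^k\lambda_k. \tag{6}$$

For $k=0$ this follows from domination of $K^\ell$ and independence of $Y$. For the induction there are three cases.

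* If a new label $\alpha$ is added, then $W_{k+1}=W_k$, and (3) gives $1\{\kappa^\ell(\sigma_k,\alpha)\ge c\eta\}\lambda_k\le B\lambda_{k+1}$.
* If a new label $\alpha$ is deleted, then $W_{k+1}=W_k$, and (3) gives $1\{\kappa^\ell(\sigma_{k+1},\alpha)\le Q\}\lambda_k\le B\lambda_{k+1}$.
* If an old label is deleted, then $W_{k+1}$ omits one coordinate of $W_k$, and $\lambda_{k+1}$ is the corresponding marginal of $\lambda_k$.

This proves (6). Its marginal on $(\xi_{\sigma_p},T^\ell)$, summed over paths, gives property 2. □

**Lemma 5.3.** *Let $J\ne\emptyset$ and $\varepsilon(J)\le1-\gamma$ with $\gamma>0$. Take $T=X_t$. For $i\in J$ let $o_i$ be a label of color $i$ with point $X_i$, and put $o_v=\{o_i:i\in v\}$. There are random $(|v|+1)$-chains $h(o_v)$, for $v\subsetneq J$, and a variable $U$ independent of $X$, such that the following hold when $h$ is extended linearly.*

1. *For $v\subseteq J$, the chain $\zeta_v=o_v-h(\partial o_v)$ is a cycle. For $v\subsetneq J$ it equals $\partial h(o_v)$.*
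2. *The chain $h(o_v)$ and the points of its labels are functions of $(X_v,T,U)$.*
3. *All these chains have bounded coefficients and lie on one $M$-dominated complex $K$.*

*The bound, $M$ and the number of labels depend only on $|J|$, $c$ and $\gamma$.*

*Proof.* We construct $h(o_v)$ and a dominated complex $K_v$ carrying it by induction on $|v|$. The identity $\partial h+h\partial=\mathrm{id}$ on the proper subsets of $o_v$ gives $\partial\zeta_v=0$. This cycle lies on the complex formed by the subsets of $o_v$ and the $K_{v'}$ with $v'\subsetneq v$. That complex is a finite union of dominated complexes, and it and its points depend only on $(X_v,T,U)$.

If $v\ne J$, apply Lemma 5.2 to it with $\eta=\gamma/(4|J|)$, using fresh labels and a fresh independent component of $U$. Call the result $K_v$. Since $\sum_i\delta_i<1$, Lemma 4.1 supplies $h(o_v)$ on $K_v$ with boundary $\zeta_v$. For $v=J$, take $K$ to be the union itself. □

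We record one consequence for $J=u$ and $t=\emptyset$. If $f\in V_u$, property 2 shows that $E\big(f[h(o_{u\setminus i})]\mid X\big)$ lies in $H_{u\setminus i}$, so it is orthogonal to $f$. Hence

$$\|f\|^2=E\big(f(X_u)\,f[\zeta_u]\big). \tag{7}$$

## 6 Existence and uniqueness

Each of the three thresholds comes from one inequality.

**Lemma 6.1.** *Let $u\ne\emptyset$ and $\gamma>0$. If $\varepsilon(u)+\varepsilon_j\le1-\gamma$ for every $j\notin u$, then $\Lambda_u\le C^{d-|u|}$, where $C$ depends only on $|u|$, $c$ and $\gamma$.*

*Proof.* Fix $f\in V_u$. For $t\subseteq-u$, let $\rho_t$ be the distance from $f$ to $\sum_{i\in u}H_{(u\cup t)\setminus i}$. Then $\rho_\emptyset=\|f\|$ and $\rho_{-u}=\operatorname{dist}(f,N_u)$. It suffices to show that $\rho_t\le C\rho_{t\cup j}$ for $j\notin u\cup t$.

Apply Lemma 5.3 with $J=u\cup j$. Take any $g_i\in H_{(J\cup t)\setminus i}$ for $i\in u$, put $g_j=f$, and let $R=\sum_{i\in J}g_i$. For a face $\sigma$ lacking only color $i$, where $i$ is the $l$th element of $J$, define $a(\sigma)=(-1)^{l-1}g_i(\xi_\sigma,T)$. Extend $a$ linearly. Then $a(\partial\tau)=R(\xi_\tau,T)$ for every full face $\tau$.

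Applying $a$ to $o_u=\partial h(o_u)+h(\partial o_u)$ gives

$$\pm f(X_u)=R[h(o_u)]+\sum_{i\in u}\pm\,a\big(h(o_{u\setminus i})\big).$$

Take expectations given $X$. By (5), the first term on the right then has norm at most $C\|R\|$. By (5) and property 2 of Lemma 5.3, the $i$th term of the sum lies in $H_{(u\cup t)\setminus i}$. Thus $\rho_t\le C\|R\|$, and we take the infimum over the $g_i$ with $i\in u$. □

**Lemma 6.2.** *Let $u\ne\emptyset$ and $\gamma>0$. If $\varepsilon(u)\le1/2-\gamma$, then $\Lambda_u\le C$, where $C$ depends only on $|u|$, $c$ and $\gamma$. Nothing is required in the directions outside $u$.*

*Proof.* Take $K$ and $\zeta_u$ from Lemma 5.3 with $J=u$ and $t=\emptyset$. List all full faces on its labels as $\tau_1,\ldots,\tau_L$. If $\tau_\ell\in K$, let $K^\ell$ consist of the subsets of $\tau_\ell$, and draw $T^\ell$ from the conditional law of $X_{-u}$ given $X_u=\xi_{\tau_\ell}$. Otherwise let $K^\ell=\{\emptyset\}$ and draw $T^\ell$ from $w_{-u}$. Then $K^\ell$ is $(M+1)$-dominated with parameter $T^\ell$.

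Apply Lemma 5.2 with $J=u$, $t=-u$ and $\eta=\gamma/(4|u|)$. Lemma 4.2 gives $\zeta_u=\sum_\ell\zeta^\ell$, where $\zeta^\ell$ is a cycle on $\hat K^\ell$.

Let $f\in V_u$ and $g\in N_u$. For fixed $T^\ell$, the function $g(\cdot,T^\ell)$ is a sum of terms that each omit a variable of $u$, so $\zeta^\ell$ annihilates it. Hence

$$f[\zeta_u]=\sum_\ell(f-g)[\zeta^\ell],$$

where the $\ell$th term is evaluated with parameter $T^\ell$. Now (5) and (7) give $\|f\|^2\le C\|f\|\,\|f-g\|$. No constant in the construction involves $d$. □

**Lemma 6.3.** *Let $|u|=r$ with $1\le r\le d-1$, and suppose that any $r$ of the defects have sum less than one. There are a constant $C$ and a compact operator $\pi_u$ on $H_u$ such that*

$$\|f\|\le C\operatorname{dist}(f,N_u)+\|\pi_uf\|\qquad(f\in V_u).$$

*Proof.* Take $K$ and $\zeta_u$ as in the last proof. Apply Lemma 5.2 to $K$ with $J=D$ and $t=\emptyset$, choosing $\eta$ so that any $r$ of the $\delta_i$ have sum less than one. Call the result $\hat K$. The words "old" and "new" refer to this last step.

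For $z\in\hat K$ with color set $-u$, let

$$\hat K_z=\{\tau:\operatorname{col}\tau\subseteq u,\ \tau\cup z\in\hat K\}.$$

We claim that every cycle $\zeta$ on $\hat K$ whose faces have color set $u$ can be written as

$$\zeta=\zeta^0+\sum_z\zeta^z, \tag{8}$$

where $\zeta^z$ is a cycle on $\hat K_z$ and $\zeta^0$ is a chain on $\hat K$ using only new labels.

Suppose that $\zeta$ uses old labels. Among its faces choose one with the most old labels, and let $\sigma$ be the set of those labels. Put $v=u\setminus\operatorname{col}\sigma$, so $|v|\le r-1$. Let $\Gamma$ consist of the faces $\tau$ on the new labels with colors in $D\setminus\operatorname{col}\sigma$ such that $\sigma\cup\tau\in\hat K$. This complex is $\delta$-thick. For $\tau\in\Gamma$ with color set $v$, put $\omega_\tau=\zeta_{\sigma\cup\tau}$. By maximality of $\sigma$, the line sums of $\omega$ are line sums of $\zeta$. Thus $\omega$ is a cycle.

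We first split $\omega$ as $\sum_z\omega^z$, where $z\in\Gamma$ has color set $-u$ and $\omega^z$ is a cycle on $\Gamma_z=\{\tau:\operatorname{col}\tau\subseteq v,\ \tau\cup z\in\Gamma\}$. By thickness, every face of $\Gamma$ lies in a full face. If $v=\emptyset$, any single $z$ will therefore do.

Otherwise, identify the new labels of each color with $1,\ldots,n$ and consider the uniform law on the full faces of $\Gamma$. It has defects $\delta_i$ at level one. By Lemma 6.1 its constant $\Lambda_v$ is finite, so for this law $H_v\cap N_v=S_v$. Suppose a function in $H_v$ annihilates the $|v|$-cycles of every $\Gamma_z$. On each $\Gamma_z$ it is then a sum of functions omitting a variable of $v$. So it lies in $N_v$, hence in $S_v$, and it annihilates $\omega$. Finite dimensional duality gives the splitting.

Now let $\chi^z=\sum_\tau\omega^z_\tau\,(\sigma\cup\tau)$, a chain on $\hat K_z$. Since $\omega^z$ is a cycle, $\partial\chi^z$ contains only faces obtained by deleting a label of $\sigma$. It therefore lies on the subcomplex of $\hat K_z$ formed by the faces with fewer than $|\sigma|$ old labels. This subcomplex is $\delta$-thick in the colors $u$, by property 1 of Lemma 5.2. Lemma 4.1 gives a chain $\beta^z$ on it with $\partial\beta^z=\partial\chi^z$.

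Subtract the cycles $\chi^z-\beta^z$ from $\zeta$. This removes all faces whose old part is $\sigma$, and changes otherwise only faces with fewer old labels. Finitely many repetitions prove (8).

Apply (8) to $\zeta_u$. For $g\in N_u$ we have

$$f[\zeta^z]=\sum_\tau\zeta^z_\tau\,(f-g)(\xi_{\tau\cup z}),$$

which has $L^2$ norm at most $C\|f-g\|$ by domination. By (7), the stated inequality holds with $\pi_uf=E\big(f[\zeta^0]\mid X_u\big)$.

It remains to prove compactness, and we may consider the term of $\pi_u$ coming from a single face $\tau$ of new labels. Put $\nu_u=\bigotimes_{i\in u}\nu_i$. By property 3 of Lemma 5.2,

$$E\big(\zeta^0_\tau;\ X_u\in dx,\ \xi_\tau\in dy\big)=k(x,y)\,w_u(dx)\,\nu_u(dy)$$

for a bounded function $k$. Let $q(y)=\int|k(x,y)|\,w_u(dx)$. Domination gives $q\nu_u\le Cw_u$, so the natural map from $H_u$ to $L^2(q\nu_u)$ is bounded. On the latter space our operator has kernel $k/q$, and

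$$\iint_{q>0}\frac{k^2}{q^2}\,dw_u\;q\,d\nu_u\le\sup|k|.$$

It is therefore Hilbert–Schmidt. □

We can now prove the main result.

**Theorem 6.1.** *Let $w$ have defects $\varepsilon_1,\ldots,\varepsilon_d$ at level $c$. Let $e_k$ be the sum of the $k$ largest defects, and let $1\le r\le d-1$.*

*(a) If $e_r<1$, then $\sum_{|u|\le r}H_u$ is closed and (1) has a minimizer for every $F\in L^2(w)$. The minimizers form an affine space of finite dimension.*

*(b) If $e_{r+1}<1$, the minimizer is unique and $\|f_u\|\le C\|F\|$, where $C$ depends only on $d$, $c$ and $e_{r+1}$. Moreover $\Lambda_u\le C_0^{\,d-|u|}$ for $|u|\le r$, where $C_0$ depends only on $r$, $c$ and $e_{r+1}$.*

*(c) If $e_r<1/2$, then $\Lambda_u\le C_1$ for $|u|\le r$, where $C_1$ depends only on $r$, $c$ and $e_r$.*

*In particular, if $\varepsilon_1+\cdots+\varepsilon_d<1$, every $F\in L^2(w)$ has exactly one decomposition $F=\sum_{u\subseteq D}f_u$ with $f_u\in V_u$.*

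*Proof.* Part (c) is Lemma 6.2, and the bound on $\Lambda_u$ in (b) is Lemma 6.1. Let $\mathcal S$ be the map that sends a family $(f_u)_{|u|\le r}$, with $f_u\in V_u$, to its sum $G$. Whenever $\Lambda_u$ is finite,

$$\|f_u\|\le\Lambda_u\Big\|G-\sum_{v\supsetneq u}f_v\Big\|. \tag{9}$$

Under (b), downward induction in (9) gives $\sum_u\|f_u\|\le C\|G\|$. Thus $\mathcal S$ is injective with closed range. The projection theorem gives a unique minimizer, with $\|G\|\le\|F\|$.

Under (a), Lemma 6.1 still gives (9) for $|u|<r$. For $|u|=r$ we have $G-f_u\in N_u$, and Lemma 6.3 applies. Downward induction now gives

$$\sum_{|u|\le r}\|f_u\|\le C\Big(\|G\|+\sum_{|u|=r}\|\pi_uf_u\|\Big).$$

By compactness, every bounded sequence of families whose sums tend to zero has a convergent subsequence. It follows that $\ker\mathcal S$ is finite dimensional and that $\mathcal S$ is bounded below on its orthogonal complement. The range of $\mathcal S$ is therefore closed. Being dense in $\sum_{|u|\le r}H_u$, it equals that space, and the projection theorem proves (a).

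The final statement is (b) with $r=d-1$. □

## 7 Sharpness of the thresholds

**Theorem 7.1.** *Let $1\le r\le d-1$.*

*(a) There are a weight with all defects $1/r$ and a function $F\in L^2(w)$ for which (1) has no minimizer.*

*(b) There is a weight with all defects $1/(r+1)$ for which the minimizer of (1) is never unique.*

*(c) There is a weight with all defects $1/(2r)$, at level $1/2$, for which $\Lambda_{\{1,\ldots,r\}}\ge\frac12e^{(d-r)/16}$.*

*Proof.* Divide $[0,1]$ into $k$ equal intervals, and let $a(x)\in\{1,\ldots,k\}$ index the one containing $x$. Put

$$s(x_1,\ldots,x_k)=\det\big(1\{a(x_i)=l\}\big)_{l,i=1}^k.$$

This is $\pm1$ if the $a(x_i)$ are distinct and zero otherwise. On a line in any of the first $k$ directions, it is nonzero on at most one interval. Adding the other rows to the first produces a row of ones. Expansion along that row gives $s=\sum_{i\le k}s_i$, where $s_i$ is bounded and omits $x_i$.

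Write $\Delta_ug(x,x')=\sum_{v\subseteq u}(-1)^{|u\setminus v|}g(x_v,x'_{u\setminus v})$, with any other variables held fixed. This mixed difference annihilates functions that omit a variable of $u$. For $k\ge2$,

$$\Delta_{\{1,\ldots,k-1\}}s_k=\pm1\quad\text{when } a(x_i)=i+1\text{ and }a(x_i')=1\text{ for all } i<k, \tag{10}$$

because every term that involves some $x_i'$ is a determinant with a zero column. In the examples on $[0,1]^d$ below, each $\nu_i$ is uniform.

(a) For $r\ge2$ take $k=r$, and let $w$ have density proportional to $1-|s|+x_{r+1}|s|$ on $[0,1]^d$. In the first $r$ directions the conditional density is at least one outside one interval. In direction $r+1$ it is $1$ or $2x_{r+1}$, and in the others it is $1$. So $w$ has all defects $1/r$ at level $1/r$.

The function $F=x_{r+1}^{-1/2}s$ lies in $L^2(w)$. It is the limit of the functions $F\,1\{x_{r+1}>1/n\}$, each of which is a sum of bounded functions of $r$ variables. The infimum in (1) is therefore zero. A minimizer would give $F=\sum_{|v|\le r}f_v$ Lebesgue almost everywhere. For $u=\{1,\ldots,r-1,r+1\}$ it would follow that

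$$\Delta_uf_u=\big(x_{r+1}^{-1/2}-(x_{r+1}')^{-1/2}\big)\,\Delta_{\{1,\ldots,r-1\}}s_r .$$

The density of $w_u$ is bounded below, so the left side is square integrable for Lebesgue measure. By (10), the right side is not. The case $r=2$, $d=3$ is the second example of Section 1.1.

For $r=1$ there is no restriction on $w$. Give $(X_1,X_2)$ mass proportional to $n^{-2}$ at each of $(n,n)$ and $(n+1,n)$, for $n\ge1$, and let the other variables be independent of this pair and of each other. The bounded function $F=x_1-x_2$ is the limit of $\min(x_1,m)-\min(x_2,m)$. An exact additive representation would require $f_1(n)=n+\text{const}$, which is not square integrable.

(b) Take $k=r+1$ and let $w$ be uniform on $\{s=0\}\subseteq[0,1]^d$. It has all defects $1/k$ at level one. Its marginals on proper subsets of $\{1,\ldots,k\}$ have densities bounded above and below. Each $s_i$ therefore has a decomposition in its own $r$ variables, by Theorem 6.1 (or by centering, if $r=1$). Adding these gives a decomposition of $s$, which is zero in $L^2(w)$. The effect of $\{1,\ldots,r\}$ comes from $s_k$ alone, and it is nonzero by (10). Thus $\ker\mathcal S\ne\{0\}$.

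(c) Take $k=r$ and $u=\{1,\ldots,r\}$. Let $b(x)=\pm1$ according to the half of its interval in which $x$ lies, and put $\chi=\prod_{i\le r}b(x_i)$. Let $Z$ be a fair random sign. Given $Z$, let $X_u$ be uniform on the complement of $\{s\ne0,\ \chi=Z\}$ in $[0,1]^r$. Given $Z$, let the other $d-r$ variables be independent of each other and of $X_u$, with density $1+\frac Z2\operatorname{sign}(x-\frac12)$ on $[0,1]$.

In a direction $i\in u$, the conditional law is a mixture over the two values of $Z$. One component has weight at least $1/2$, and its density is at least one outside a set of length at most $1/(2r)$. In the other directions the conditional density is at least $1/2$. This verifies the defects.

Let $f=s\chi$. The density of $X_u$ is proportional to $2-|s|$, which depends only on the $a(x_i)$. Hence $E(f\mid X_{u\setminus i})=0$ for each $i\in u$, and $f\in V_u$. Also $f=-Zs$ almost surely.

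Let $\hat Z$ be the majority of the signs of $X_j-1/2$ for $j>r$, with ties resolved as $+1$. Then $\hat Zs=\sum_i\hat Zs_i$ lies in $N_u$. Hoeffding's inequality gives $P(\hat Z\ne Z\mid Z)\le e^{-(d-r)/8}$, so

$$\|f+\hat Zs\|^2=E\big((\hat Z-Z)^2s^2\big)\le4e^{-(d-r)/8}\|f\|^2 .$$

Since $f\ne0$, the bound follows. □

For $1/(2r)\le\varepsilon<1/(r+1)$ and $c\le1/2$, Theorems 6.1 and 7.1 together show that the worst stability constant of order $r$ grows exactly exponentially in $d$.

## 8 Analytic weights and grid estimates

For a large class of weights the defects can be made as small as we please.

**Corollary 8.1.** *Let $w=\psi\prod_{\ell=1}^q|P_\ell|^{\alpha_\ell}\,(\nu_1\otimes\cdots\otimes\nu_d)$ be a probability measure. Here $\alpha_\ell>0$, the measurable function $\psi$ lies between two positive constants, and the $\nu_i$ are probability measures without atoms. Suppose that one of the following holds.*

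* *The $P_\ell$ are polynomials and the $\nu_i$ have all moments.*
* *The $P_\ell$ are real analytic near $[0,1]^d$ and the $\nu_i$ are supported in $[0,1]$.*

*Then every $F\in L^2(w)$ has a unique generalized functional ANOVA.*

*Proof.* We show that for every $\varepsilon>0$, condition (2) holds in direction $i$ with $\varepsilon_i=\varepsilon$ at some level. The factor $\psi$ affects only the level, so we omit it. If the claim fails, there are lines $x_{-i}=z_n$ on which $p_n=\prod_\ell|P_\ell(\cdot,z_n)|^{\alpha_\ell}$ satisfies

$$\nu_i\Big\{p_n<\frac1n\int p_n\,d\nu_i\Big\}>\varepsilon. \tag{11}$$

No $P_\ell(\cdot,z_n)$ is identically zero, and we may multiply each by a positive constant. It suffices to do this so that, along a subsequence, each converges pointwise to a nonzero analytic function and $\int p_n\,d\nu_i$ stays bounded. The limit of $p_n$ is then positive $\nu_i$-almost everywhere, contradicting (11).

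For polynomials, normalize the vector of coefficients. For an analytic $P$ we use the classical argument with the ideal of Taylor coefficients; see Roytwarf and Yomdin (1997). Assume $z_n\to z_*$, fix $y_0\in[0,1]$, and expand $P(y,z)=\sum_ka_k(z)(y-y_0)^k$. The ring of convergent power series at $(y_0,z_*)$ is Noetherian and local. The ideal $I$ generated by all the $a_k$ is therefore generated by some $a_0,\ldots,a_m$. Since $P\in I+\big((y-y_0)^k\big)$ for every $k$, Krull's intersection theorem gives $P\in I$. Thus

$$|P(y,z)|\le C\max_{k\le m}|a_k(z)|$$

on a complex polydisc.

Divide $P(\cdot,z_n)$ by this maximum, which is positive. By Montel's theorem, a subsequence converges uniformly on a disc about $y_0$. The limit has a Taylor coefficient of modulus one, so it is nonzero. Cover $[0,1]$ by finitely many such discs and pass to a common subsequence. Where two discs overlap, the ratio of their normalizing constants has a finite nonzero limit, as is seen at a point where neither limit function vanishes. A single normalization therefore gives uniform convergence on $[0,1]$ to a nonzero analytic function.

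Taking $\varepsilon<1/d$ in Theorem 6.1 completes the proof. □

This covers every polynomial density on a cube, and the laws of the unordered eigenvalues in the Hermite, Laguerre and Jacobi $\beta$-ensembles.

For comparison with earlier conditions, let $d\ge3$ and $S=\sum_ix_i-d/2$, and take the density proportional to $S^2e^{-\lambda S^2}$ on $[0,1]^d$. Corollary 8.1 applies for every $\lambda$. The density vanishes on $S=0$ while $w_1$ and $w_{-1}$ are continuous and positive, so the condition of Chastaing, Gamboa and Prieur fails.

The angle conditions fail too when $\lambda$ is large. Center $X_i$ and $X_j$ given the other $d-2$ variables. Their sum tends to zero in $L^2$ as $\lambda\to\infty$, while their norms stay bounded below. The cosine of the angle between $H_{-i}$ and $H_{-j}$ therefore tends to one. Once three such cosines, for the pairs in a triple of variables, exceed $1/2$, neither matrix of Section 1.3 is positive definite. In the other direction, the angle conditions admit weakly correlated Gaussian laws. Our theorem on the full decomposition does not cover these, because their conditional laws drift to infinity.

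Finally, Hooker (2007, Section 6) estimates an effect $f_u$ by weighted least squares on a grid. The grid is formed from $N$ uniform points by taking all combinations of their coordinates, with $x_{-u}$ treated as a single variable. Lemma 6.2 shows when this estimate is well defined in the presence of zero weights.

**Corollary 8.2.** *Let $w$ be a density on $[0,1]^d$. Suppose that on almost every line in a direction $i\in u$, the zero set of $w$ has length one or at most $\varepsilon_i$. Let $\eta>0$ satisfy $\varepsilon(u)+|u|\eta<1/2$. With probability at least $1-|u|N^{|u|}e^{-2\eta^2N}$, the grid estimate of $f_u$ is uniquely determined at every point of positive marginal weight.*

*Proof.* There are $|u|N^{|u|}$ grid lines in the directions of $u$. By Hoeffding's inequality, with the stated probability each line in direction $i$ has either no weight or at most $(\varepsilon_i+\eta)N$ zeros. If all weights vanish, there is nothing to prove. Otherwise the normalized grid measure, having finite support, has these defects at some positive level. Lemma 6.2 gives $V_u\cap N_u=\{0\}$ for this measure. Two least squares solutions have the same fitted values, and all their terms other than $f_u$ lie in $N_u$. Their estimates of $f_u$ therefore agree. □

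## 9 Conclusion

We have replaced grid closure by a condition that measures how much of each coordinate line is available. Under it, effects of order $r$ exist when the defect is below $1/r$, are unique when it is below $1/(r+1)$, and are stable uniformly in the dimension when it is below $1/(2r)$. For example, a model with pairwise interactions is identified in any dimension once the defects are below one third. None of the three constants can be increased.

The thresholds are sharp over the class of weights with given defects, but the condition is not necessary for an individual weight. The constants produced by Lemma 5.2 are also very large, and their best dependence on $r$ and $c$ remains open.
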